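\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\omp}{\omega_{\mathrm{p}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Characteristic Roots Need Not Determine Stability of
Parabolic PDEs with Delay in the Highest Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Characteristic roots determine the decay rate of linear delay differential
equations, and of parabolic Partial Differential Equations (PDEs) with delay
in lower-order terms. In this paper, we show that this can fail when the delay
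acts on the highest spatial derivative. We consider 1D, second-order systems
with one constant delay, continuous leading coefficients, separated boundary
conditions, and a parabolic undelayed part. First, we prove that the growth
bound is the larger of the root abscissa and a number computed from the
leading coefficients and boundary conditions. Next, we give a well-posed
system of two equations with constant coefficients such that, for every
positive delay, the roots are bounded away from the closed right half-plane,
and yet a $C^\infty$ solution has a positive exponential growth rate in $L_2$.
The same holds on a nonempty open set of Dirichlet problems with polynomial
coefficients. In contrast, the roots do determine the growth bound for real
scalar equations, and for Dirichlet problems with constant leading
coefficients.
\end{abstract}

\section{INTRODUCTION}

We study whether exponential stability of a linear Partial Differential
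Equation (PDE) with constant delay can be decided from its characteristic
roots. Locating these roots is the usual way of finding exact stability
regions, against which Lyapunov-based tests are then measured.

A delay may enter a PDE at different orders. It may act on a lower-order term,
as in the heat equation of~\cite{fridman,caliskan},
\begin{align*}
 u_t(t,x)&=u_{xx}(t,x)+c\,u(t,x)-u(t-\tau,x),\\
 u(t,0)&=u(t,\pi)=0.
\end{align*}
It may also act on the highest spatial derivative, as in
\begin{align}\label{eq:beam}
 u_t(t,x)&=v_{xx}(t,x),\\
 v_t(t,x)&=-u_{xx}(t,x)+a\,v_{xx}(t,x)+b\,v_{xx}(t-\tau,x),\notag\\
 u(t,0)&=0,\quad u_x(t,0)=v_x(t,0),\quad u(t,1)=v(t,1)=0.\notag
\end{align}
With $u$ as curvature and $v$ as velocity, this is an Euler--Bernoulli beam
with structural damping, part of which is delayed. One end is hinged, and the
other has a shear force feedback of the kind studied in~\cite{guo}. Jagt and
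Peet~\cite{jagt} represent systems of both types as Partial Integral Equations
(PIEs), and test their stability by semidefinite programming. For the heat
equation, their test reproduces the delay margin of~\cite{caliskan} to four or
five digits.

Reliance on the roots is justified when their abscissa equals the growth bound
of the system. This is so for retarded and neutral ordinary differential
equations~\cite{henry}, for parabolic equations with delayed reaction
terms~\cite{travis}, and for damped strings and classes of 1D hyperbolic
systems~\cite{cox,neves}. It is not so for all semigroups on a Hilbert
space~\cite{zabczyk}. The classical PDE counterexamples, due to
Renardy~\cite{renardy} and Lebeau~\cite{lebeau}, are wave equations in two
spatial dimensions.

For parabolic equations with delay in the highest derivative, well-posedness
and spectral properties were established by Di Blasio, Kunisch and
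Sinestrari~\cite{dks84,dks85}. B\'atkai and Schnaubelt~\cite{batkai}
characterized stability by a uniform bound on the inverse of the
characteristic operator, and treated in detail the case where the delayed
operator is a scalar multiple of the undelayed one. More recently,
Ishizaka~\cite{ishizaka} found a sharp threshold for energy bounds that are
uniform over small delays. To our knowledge, however, it was not known whether
the roots alone suffice for coupled 1D systems such as those in~\cite{jagt}.

In this paper, we show that they do not. For $a=1$ and $b=2$, the spectrum of
System~\eqref{eq:beam} consists exactly of the solutions of
\begin{equation*}
 s\,(3+2e^{-s\tau})+\pi^2k^2=0,\qquad k=1,2,\ldots
\end{equation*}
For each $\tau>0$, these lie a positive distance to the left of the imaginary
axis. Nevertheless, the system is well-posed and has a $C^\infty$ solution
whose $L_2$ norm has exponential growth rate $(\log 2)/\tau$. The roots thus
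predict an infinite delay margin, while the true margin is zero. This example
uses a special boundary condition, but we prove that the same behavior occurs
on a nonempty open set of Dirichlet problems with polynomial coefficients. We
also identify what must be added to the root test, obtaining the exact growth
bound of every 1D, second-order system with one constant delay, continuous
leading coefficients, separated Boundary Conditions (BCs), and a parabolic
undelayed part.

Our approach is to replace the delay by a complex parameter $z$. The resulting
delay-free problem may be ill-posed for some $|z|<1$ while its spectrum remains
stable, and the delay converts this ill-posedness into exponential growth. The
tools we use to separate spectrum from resolvent growth, namely WKB quasimodes
and complex deformation, come from the theory of pseudospectra
in~\cite{davies,dsz}. Our formula for the growth bound is similar in form to
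that of~\cite{lebeau} for damped waves.

\section{Problem Formulation}

\subsection{Notation}

We write $L_2$, $H^k$ and $C^m$ for the usual spaces of $\C^n$-valued
functions on $[0,1]$, and $\|\cdot\|$ for the norm of $L_2$. The open right
half-plane is $\C_+$. For a matrix $M$, we set $\re M:=(M+M^*)/2$. If $M$ has
no eigenvalue in $(-\infty,0]$, then $M^{1/2}$ is its square root with
spectrum in $\C_+$. Positive constants $c,C$ may change from line to line.

We will use Puiseux expansions in the following form~\cite[Ch.~II]{kato}. If
$M$ is an $n\times n$ matrix function holomorphic near $\xi_0$, then there are
an integer $p\geq1$ and holomorphic functions $\psi_1,\ldots,\psi_n$, called
branches, such that $M(\xi_0+\eta^p)$ has eigenvalues $\psi_l(\eta)$ for all
small $\eta\in\C$.

\subsection{Objectives and Approach}

We consider delayed PDEs of the form
\begin{equation}\label{eq:DPDE}
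 \mbf u_t(t)=\mcl A\mbf u(t)+\mcl A_d\mbf u(t-\tau),\qquad \mbf u(t)\in X,
\end{equation}
where $\tau>0$, $\mcl A=\sum_{k=0}^2A_k(x)\partial_x^k$ and
$\mcl A_d=\sum_{k=0}^2A_{d,k}(x)\partial_x^k$. The coefficients are real,
bounded, measurable $n\times n$ matrix functions, with $A_2$ and $A_{d,2}$
continuous. The domain $X$ consists of all $w\in H^2$ such that
\begin{equation*}
 w(j)\in V_j,\qquad w'(j)-R_jw(j)\in W_j,\qquad j\in\{0,1\},
\end{equation*}
where $R_j\in\R^{n\times n}$, and $V_j,W_j$ are complexified subspaces of
$\R^n$ with $\dim V_j+\dim W_j=n$. Any $n$ independent real conditions on
$(w(j),w'(j))$ can be written in this way. Dirichlet BCs correspond to
$V_0=V_1=\{0\}$. For $z,s\in\C$, define operators from $X$ to $L_2$ by
\begin{align*}
 \mcl L(z)&:=\mcl A+z\mcl A_d=:D(x,z)\partial_x^2+E(x,z)\partial_x+F(x,z),\\
 \Delta(s)&:=s-\mcl L(e^{-s\tau}).
\end{align*}

\begin{defn}[Parabolic Radius]
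We call $z\in\C$ \emph{parabolic} if
\begin{itemize}
\item[(P1)] the spectrum of $D(x,z)$ lies in $\C_+$ for all $x\in[0,1]$, and
\item[(P2)] $V_j\cap D(j,z)^{1/2}W_j=\{0\}$ for $j\in\{0,1\}$.
\end{itemize}
We let $r:=\inf\{|z|\mid z\text{ is not parabolic}\}$ and
$\omp:=-\tau^{-1}\log r$.
\end{defn}

Throughout, we assume that $z=0$ is parabolic. Parabolic points form an open
set, so $r\in(0,\infty]$, and if $r<\infty$ then some point with $|z|=r$ is not
parabolic. For Dirichlet BCs, (P2) is automatic.

\begin{defn}[Solutions and Roots]
Let $\mcl W[I]:=H^1(I;L_2)\cap L_2(I;X)$, and let $N_t(\mbf u)$ be the norm of
$\mbf u$ in $\mcl W[t-\tau,t]$. A \emph{solution} is a function that lies in
$\mcl W[-\tau,T]$ for all $T>0$ and satisfies~\eqref{eq:DPDE} for almost every
$t>0$. The \emph{growth bound} $\omega_0$ is the infimum of all $\omega$ for
which there is a $C$ with $N_t(\mbf u)\leq Ce^{\omega t}N_0(\mbf u)$ for all
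solutions and all $t\geq0$. It is \emph{attained smoothly} if some real
solution $\mbf u\in C^\infty([-\tau,\infty)\times[0,1])$ satisfies
\begin{equation*}
 \limsup_{t\to\infty}t^{-1}\log\|\mbf u(t)\|=\omega_0.
\end{equation*}
A \emph{root} is an $s\in\C$ for which $\Delta(s)$ is not bijective, and
$\sigma_0$ is the supremum of the real parts of the roots.
\end{defn}

The roots thus include any continuous spectrum. If $D(x,z)$ is invertible for
all $x$, then by variation of constants, $\lambda-\mcl L(z)$ is bijective if
and only if it is injective. This in turn holds if and only if a $2n\times2n$
determinant, holomorphic in $(\lambda,z)$, is nonzero.

To compare $\sigma_0$ with $\omega_0$, we proceed in three steps.\\
\indent 1. In Section~\ref{sec:freq}, we relate the growth of solutions, and of
smooth solutions, to the size of $\Delta(s)^{-1}$.\\
\indent 2. In Section~\ref{sec:growth}, we compute $\omega_0$, and find classes
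of systems for which $\omega_0=\sigma_0$.\\
\indent 3. In Section~\ref{sec:hidden}, we give conditions under which
the roots of a Dirichlet problem with analytic coefficients do not accumulate
at the line $\re s=\omp$.

Applying these results to two beam equations in Section~\ref{sec:examples}, we
arrive at the following theorem.

\begin{thm}\label{thm:main}
(a) If $z=0$ is parabolic, then $\omega_0=\max\{\sigma_0,\omp\}$. Hence
$\omega_0<0$ if and only if $\sigma_0<0$ and $r>1$.

(b) Let $0<a<|b|<a+2$ in System~\eqref{eq:beam}. Then $z=0$ is parabolic and,
for every $\tau>0$, we have $\sigma_0<0<\omega_0$, with $\omega_0$ attained
smoothly.

(c) Let $m\geq1$. Among Dirichlet problems with $n=2$ and real polynomial
coefficients of degree at most $m$, the conclusions of (b) hold on a nonempty
open set.
\end{thm}

These parts are proven in Thm.~\ref{thm:growth}, Prop.~\ref{prop:constant} and
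Prop.~\ref{prop:hinged}, respectively. Since the growing solutions are smooth
and their growth is measured in $L_2$, the instability does not depend on our
choice of the norm $N_t$.

\section{Growth of Solutions in the Frequency Domain}\label{sec:freq}

\subsection{Well-Posedness}

We first recall the basic estimate for elliptic problems with a parameter, in
a form that allows for perturbations.

\begin{lem}\label{lem:elliptic}
Let $D_0:[0,1]\to\C^{n\times n}$ be continuous and pointwise invertible, and
let $|\zeta|=1$. Suppose that no $\zeta D_0(x)^{-1}$ has an eigenvalue in
$(-\infty,0]$, and that $(\zeta D_0(j)^{-1})^{1/2}V_j\cap W_j=\{0\}$ for
$j\in\{0,1\}$. Then, for each $K$, there are $\delta,R,C>0$ with the following
property. If $\|D-D_0\|_\infty\leq\delta$, $\|E\|_\infty,\|F\|_\infty\leq K$,
$|\lambda|\geq R$ and $|\lambda/|\lambda|-\zeta|\leq\delta$, then
$\mcl P:=\lambda-D\partial_x^2-E\partial_x-F$ maps $X$ bijectively onto $L_2$,
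and
\begin{equation*}
 |\lambda|\|w\|+\|w\|_{H^2}\leq C\|\mcl Pw\|,\qquad w\in X.
\end{equation*}
\end{lem}
\begin{proof}
For $\mcl P_0:=|\lambda|\zeta-D_0\partial_x^2$, this is the theorem of
Agranovich and Vishik~\cite{av}, the two hypotheses being its ellipticity and
Lopatinskii--Shapiro conditions. See~\cite[Sec.~8]{dhp} for continuous leading
coefficients. By the interpolation inequality for $\|w'\|$,
\begin{equation*}
 \|(\mcl P-\mcl P_0)w\|\leq(\delta+CKR^{-1/2})
 \bigl(|\lambda|\|w\|+\|w\|_{H^2}\bigr),
\end{equation*}
and the general case follows by a Neumann series.
\end{proof}

If $z$ is parabolic and $\re\zeta\geq0$, then Lem.~\ref{lem:elliptic} applies to
$D_0=D(\cdot,z)$, since $(\zeta D_0^{-1})^{1/2}=\zeta^{1/2}D_0^{-1/2}$. Taking
$z=0$, we see that $\mcl A$ generates an analytic semigroup on $L_2$. By maximal
regularity~\cite{desimon}, the problem $\mbf v_t=\mcl A\mbf v+\mbf g$,
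$\mbf v(0)=0$ then has a unique solution in $\mcl W[0,\tau]$, which depends
boundedly on $\mbf g\in L_2(0,\tau;L_2)$.

Now add a forcing term $\mbf f$ to~\eqref{eq:DPDE}, and prescribe $\mbf u$ in
$\mcl W[-\tau,0]$. Writing $\mbf u(t)=\mbf u(-t)+\mbf v(t)$ on $[0,\tau]$ and
repeating, we obtain a unique solution, as in~\cite{dks84}. For $t\geq0$ and
$0\leq\theta\leq\tau$, it satisfies
\begin{equation}\label{eq:wp}
 N_{t+\theta}(\mbf u)\leq
 C\bigl(N_t(\mbf u)+\|\mbf f\|_{L_2(t,t+\tau;L_2)}\bigr).
\end{equation}
In particular, $\omega_0<\infty$. For $\mbf f$ supported in a bounded subset of
$t\geq0$, let $\mbf v_{\mbf f}$ denote the forced solution that vanishes for
$t\leq0$. Its Laplace transform satisfies
\begin{equation}\label{eq:laplace}
 \Delta(s)\hat{\mbf v}_{\mbf f}(s)=\hat{\mbf f}(s),\qquad \re s>\omega_0.
\end{equation}
We also fix $\rho\in C_c^\infty(0,\tau)$ with $\int\rho=1$. Then the Laplace
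transform of $\mbf f_{s,g}(t):=e^{st}\rho(t)g$ takes the value $g$ at $s$.

\subsection{Growth of General and Smooth Solutions}

The next lemma is a version of the characterization in~\cite{batkai}. We
include a proof for our choice of state space.

\begin{lem}\label{lem:freq}
(a) If $\Delta(s)^{-1}:L_2\to H^2$ exists and is uniformly bounded on
$\re s\geq\omega$, then $\omega_0\leq\omega$.

(b) If $\sigma>\omega_0$, then $\Delta(s)^{-1}:L_2\to H^2$ exists and is
uniformly bounded on $\re s=\sigma$. In particular, $\sigma_0\leq\omega_0$.
\end{lem}
\begin{proof}
(a) Let $\mbf u$ be a solution, and let $\chi$ be smooth, with $\chi(t)=0$ for
$t\leq0$ and $\chi(t)=1$ for $t\geq\tau$. Then $\chi\mbf u=\mbf v_{\mbf f}$ for
\begin{equation*}
 \mbf f(t)=\chi'(t)\mbf u(t)
 +\bigl(\chi(t)-\chi(t-\tau)\bigr)\mcl A_d\mbf u(t-\tau).
\end{equation*}
This forcing is supported in $[0,2\tau]$, with norm at most $CN_0(\mbf u)$
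by~\eqref{eq:wp}. The operator
$s\Delta(s)^{-1}=I+\mcl L(e^{-s\tau})\Delta(s)^{-1}$ on $L_2$ is also uniformly
bounded for $\re s\geq\omega$. By~\eqref{eq:laplace} and the Paley--Wiener
theorem, $e^{-\omega t}\chi\mbf u$ thus has norm at most $CN_0(\mbf u)$ in
$\mcl W[0,\infty)$.

(b) Let $\omega_0<\omega<\sigma=\re s$, $g\in L_2$ and $\mbf f=\mbf f_{s,g}$.
Then $N_t(\mbf v_{\mbf f})\leq Ce^{\omega t}\|g\|$, uniformly in $\im s$. Hence
$w=\hat{\mbf v}_{\mbf f}(s)$ solves $\Delta(s)w=g$ with
$\|w\|_{H^2}\leq C\|g\|$. Finally, if $\Delta(s)w=0$, then $e^{st}w$ is a
solution, so $w=0$.
\end{proof}

Lem.~\ref{lem:freq} leaves open the possibility that only rough solutions grow.
To exclude this, we say that $\sigma\in\R$ \emph{carries quasimodes} if, for
every $m$,
\begin{equation*}
 \inf\,(1+|s|)^m\|\Delta(s)w\|_{C^m}=0,
\end{equation*}
where the infimum is over $\re s=\sigma$ and $w\in X\cap C^\infty$ with
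$\|w\|=1$.

\begin{lem}\label{lem:smooth}
Suppose that the coefficients are $C^\infty$, that $\sigma_0<\omega_0$, and that
numbers arbitrarily close to $\omega_0$ carry quasimodes. Then $\omega_0$ is
attained smoothly.
\end{lem}
\begin{proof}
Let $\mcl F$ be the Fr\'echet space of real
$\mbf f\in C^\infty(\R\times[0,1])$ that vanish for $t\notin[0,\tau]$. For
$\mbf f\in\mcl F$, uniqueness shows that $\mbf v_{\mbf f}$ is the time integral
of $\mbf v_{\partial_t\mbf f}$. By iteration,
$\mbf v_{\mbf f}\in C^\infty(\R;X)$. Solving the equation for the undelayed
second derivative, and bootstrapping on successive intervals of length $\tau$,
we find that $\mbf v_{\mbf f}$ is $C^\infty$ in $(t,x)$.

Fix $\omega\in(\sigma_0,\omega_0)$, and let $\mcl F_\omega$ be the set of
$\mbf f\in\mcl F$ for which $e^{-\omega t}\|\mbf v_{\mbf f}(t)\|$ is bounded.
Suppose that $\mcl F_\omega$ is not meager. By the Banach--Steinhaus theorem,
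there are $m$ and $C$ such that
$\|\mbf v_{\mbf f}(t)\|\leq Ce^{\omega t}\|\mbf f\|_{C^m}$ on $\mcl F$, and
hence on its complexification. By analytic continuation in $L_2$, the identity
$\hat{\mbf v}_{\mbf f}=\Delta^{-1}\hat{\mbf f}$ then holds on $\re s>\omega$.
Choose $\sigma>\omega$ that carries quasimodes. For $\re s=\sigma$ and
$w\in X\cap C^\infty$, taking $\mbf f=\mbf f_{s,\Delta(s)w}$ gives
\begin{equation*}
 \|w\|=\|\hat{\mbf v}_{\mbf f}(s)\|\leq C(1+|s|)^m\|\Delta(s)w\|_{C^m},
\end{equation*}
which is a contradiction.

The sets $\mcl F_\omega$ are therefore meager, and they increase with $\omega$.
By Baire's theorem, some $\mbf f\in\mcl F$ lies in none of them. The solution
$\mbf u(t)=\mbf v_{\mbf f}(t+\tau)$ then has growth rate at least $\omega_0$ in
$L_2$. Equality holds since $\|\mbf u(t)\|\leq CN_t(\mbf u)$.
\end{proof}

\section{The Growth Bound of a Delayed PDE}\label{sec:growth}

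\subsection{An Exact Formula}

We now locate the vertical lines on which $\Delta(s)^{-1}$ is bounded, which
yields the first part of Thm.~\ref{thm:main}.

\begin{thm}\label{thm:growth}
If $z=0$ is parabolic, then $\omega_0=\max\{\sigma_0,\omp\}$. If, in addition,
$D(x,z)$ is singular for some $x$ and some $|z|=r$, then $\sigma_0\geq\omp$.
\end{thm}
\begin{proof}
Let $\omega>\max\{\sigma_0,\omp\}$. Every $z$ with $|z|\leq e^{-\omega\tau}$ is
parabolic. The pairs $(z,\zeta)$ with such $z$, $|\zeta|=1$ and
$\re\zeta\geq0$ form a compact set, which we cover by finitely many of the
neighborhoods from Lem.~\ref{lem:elliptic}. Their union contains
$(e^{-s\tau},s/|s|)$ whenever $\re s\geq\omega$ and $|s|$ is large, so
$\Delta(s)^{-1}$ is uniformly bounded for these $s$. The rest of the half-plane
is bounded and contains no root. Thus $\omega_0\leq\omega$ by
Lem.~\ref{lem:freq}(a).

Conversely, by Lem.~\ref{lem:freq}(b), it suffices to assume $r<\infty$ and
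show that $\Delta(s)$ is not uniformly bounded below on $\re s=\omp$. Fix a
non-parabolic $z_0$ with $|z_0|=r$. The points $s$ with $e^{-s\tau}=z_0$ lie on
this line and are unbounded in both directions. We consider only these points.

Suppose first that (P1) fails at $z_0$. By continuity from $|z|<r$, no
$D(x,z_0)$ has an eigenvalue with negative real part. Hence
$D(x_0,z_0)h=i\beta h$ for some $x_0$, some $\beta\in\R$ and some unit vector
$h$. Given $\epsilon>0$, choose a scalar $\chi\in C_c^\infty(0,1)$ of unit norm,
supported where $|D(x,z_0)-D(x_0,z_0)|\leq\epsilon$. For $\xi\geq1$, the
function $w=\chi e^{i\xi x}h$ satisfies $\|w''\|\geq\xi^2-C_\epsilon\xi$ and
\begin{equation*}
 \|\Delta(s)w\|\leq|s+i\beta\xi^2|+\epsilon\xi^2+C_\epsilon\xi.
\end{equation*}
If $\beta\neq0$, take $\xi^2=-\im s/\beta\to\infty$. If $\beta=0$, fix $s$ and
let $\xi\to\infty$. In both cases,
$\limsup\|\Delta(s)w\|/\|w\|_{H^2}\leq\epsilon$. When $\beta=0$, this shows that
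$s$ is a root, which proves the second claim.

Suppose now that (P1) holds and (P2) fails, say for $j=0$. Let
$\Gamma=D(0,z_0)^{-1/2}$, and choose $0\neq h\in V_0$ with $\Gamma h\in W_0$. Set
$q=s^{1/2}$ and let $\im s\to\infty$, so that $\arg q\to\pi/4$. The eigenvalues
of $\Gamma$ have argument in $(-\pi/4,\pi/4)$, so
$|e^{-q\Gamma x}|\leq Ce^{-c|q|x}$. With $\chi$ a smooth cutoff equal to $1$ near
$0$ and to $0$ near $1$, the function
\begin{equation*}
 w(x)=\chi(x)(I+xR_0)e^{-q\Gamma x}h
\end{equation*}
lies in $X$ and has $\|w''\|\geq c|q|^{3/2}$. Moreover, $|\Delta(s)w|$ is
bounded pointwise by
\begin{equation*}
 C\bigl(|q|^2|D(x,z_0)-D(0,z_0)|+|q|^2x+|q|\bigr)e^{-c|q|x}.
\end{equation*}
By continuity of $D$, it follows that $\|\Delta(s)w\|=o(|q|^{3/2})$.
\end{proof}

Thm.~\ref{thm:growth} shows that the root test must be supplemented by the
condition $r>1$. This is a condition on $n\times n$ matrices, and involves
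neither the delay nor the lower-order terms.

\subsection{Systems for Which the Roots Suffice}

For several familiar classes, the extra condition follows from the root test.
To show this, we first record how eigenvalues leave $\C_+$.

\begin{lem}\label{lem:open}
Let $|z_0|=r$, and let $i\beta\in i\R$ be an eigenvalue of $D(x_0,z_0)$. Then
there are pairs $(z,\lambda)$ arbitrarily close to $(z_0,i\beta)$ such that
$\lambda$ is an eigenvalue of $D(x_0,z)$ and $\re\lambda<0$.
\end{lem}
\begin{proof}
Take a branch in the variable $z$ through $i\beta$. It has positive real part
where $|z|<r$, so it is not constant, and is therefore an open map.
\end{proof}

\begin{cor}\label{cor:positive}
Suppose that $z=0$ is parabolic. Then $\omega_0=\sigma_0$ if (i) $A_{d,2}=0$, if
(ii) $n=1$, or if (iii) the BCs are Dirichlet and $A_2,A_{d,2}$ are constant.
\end{cor}
\begin{proof}
In case (i), $r=\infty$. In case (ii), (P2) is automatic. If $A_{d,2}\neq0$,
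then $r=\min_xA_2(x)/|A_{d,2}(x)|$, and $D(x,z)$ vanishes somewhere for $z=r$ or
$z=-r$. Both cases thus follow from Thm.~\ref{thm:growth}.

In case (iii), suppose that $\sigma_0<\omp$, and take a non-parabolic $z_0$ with
$|z_0|=r$. By Thm.~\ref{thm:growth}, $D(z_0)$ is invertible. Replacing $z_0$ by
$\bar z_0$ if needed, it has an eigenvalue $-i\beta$ with $\beta>0$. For $z$ near
$z_0$, let $\mu_l(z)$ be the eigenvalues of $e^{i\pi/4}D(z)^{-1/2}$. Let $Y$ be
the matrix solution of the differential equation $\Delta(s)Y=0$ with $Y(0)=0$
and $Y'(0)=I$. For $e^{-s\tau}$ near $z_0$, the roots are the zeros of
$d(s):=\det Y(1)$. We claim that, if no $\mu_l(z)$ is imaginary, then
\begin{equation}\label{eq:evans}
 |s|^{-1/2}\log|d(s)|\to\textstyle\sum_l|\re\mu_l(z)|
\end{equation}
as $\im s\to\infty$ with $e^{-s\tau}=z$.

Indeed, let $M=(sD(z)^{-1})^{1/2}$. The limit of $|s|^{-1/2}M$ has eigenvalues
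$\pm\mu_l(z)$, with signs chosen so that they lie in $\C_+$. In a suitable fixed
inner product, then, $\re M\succeq c|s|^{1/2}I$. For a solution $y$, the
functions $p_\pm=y'\pm My$ satisfy $p_\pm'=\pm Mp_\pm+O(|p_+|+|p_-|)$. If $y$ is
nontrivial and $y(0)=0$, then $\theta=|p_-|/|p_+|$ satisfies
\begin{equation*}
 \theta(0)=1,\qquad\theta'\leq-2c|s|^{1/2}\theta+C(1+\theta)^2.
\end{equation*}
Hence $\theta\leq1$ for large $|s|$, and $\theta(1)\to0$. It follows that
$P:=Y'+MY$ satisfies $P'=(M+O(1))P$ and $P(0)=I$, and that
$2MY(1)=(I+o(1))P(1)$. Liouville's formula now gives~\eqref{eq:evans}.

Let $e^{-s_k\tau}=z_0$ with $\im s_k\to\infty$. Since $\sigma_0<\omp$, the
functions $|s_k|^{-1/2}\log|d(s_k+\nu)|$ are harmonic on a fixed small disc
around $\nu=0$. They are uniformly bounded above by Gr\"onwall's inequality.
For $\re\nu>0$, they converge by~\eqref{eq:evans} to
$\re\sum_l\mu_l(z_0e^{-\nu\tau})$, which is harmonic on the whole disc. By
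Harnack's theorem and unique continuation, this is their limit on the whole
disc.

Comparing with~\eqref{eq:evans}, we find that all $\mu_l(z)$ lie in $\C_+$
whenever $z$ is near $z_0$ and $D(z)$ has no imaginary eigenvalue. Such $z$ are
dense. Otherwise, a branch would be imaginary on an open set, hence constant,
and would be an eigenvalue of $D(0)$. But by Lem.~\ref{lem:open}, some
$\re\mu_l(z)$ is negative on an open set of $z$ near $z_0$, which is a
contradiction.
\end{proof}

\section{Growth That the Roots Do Not Detect}\label{sec:hidden}

By Cor.~\ref{cor:positive}, a Dirichlet problem with $\sigma_0<\omega_0$ must
have variable leading coefficients. We now show how variable coefficients keep
the roots away from the line $\re s=\omp$.

\begin{defn}[Local Loss of Parabolicity]
We say that the system \emph{loses parabolicity locally} if the BCs are
Dirichlet, all coefficients are real-analytic on $[0,1]$, $r<\infty$, and for
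every $z$ with $|z|=r$,
\begin{itemize}
\item[(L1)] $D(x,z)$ is invertible for all $x\in[0,1]$, and
\item[(L2)] for some $x\in[0,1]$, $D(x,z)$ has no imaginary eigenvalue.
\end{itemize}
\end{defn}

We assume this throughout the section. For $|z|\leq r$, the eigenvalues of
$D(x,z)$ are then nonzero, with argument in $[-\pi/2,\pi/2]$. We fix a bounded,
convex, complex neighborhood $\mcl O$ of $[0,1]$ on which the coefficients are
holomorphic and bounded, and on which $D(\cdot,z)^{-1}$ is bounded uniformly for
$|z|\leq r$. By \emph{nearby coefficients}, we mean holomorphic ones that are
sufficiently close to the given ones, uniformly on $\mcl O$.

\subsection{A Region Free of Roots}

We first show that imaginary eigenvalues occur only at isolated points.

\begin{lem}\label{lem:finite}
For $|z_0|=r$, the set $Z$ of $x\in[0,1]$ at which $D(x,z_0)$ has an imaginary
eigenvalue is finite.
\end{lem}
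\begin{proof}
Let $x_0$ be an accumulation point of $Z$, say from the right, and write
$x=x_0+\eta^p$. Some branch $\psi$ is imaginary along a sequence
$\eta\downarrow0$, so all its Taylor coefficients are imaginary. Thus $Z$
contains a right neighborhood of $x_0$.

Let $x_0$ be an interior point, and suppose that $\psi$ has a nonzero term
$i\beta\eta^m$ with $p\nmid m$, where $m$ is minimal. For
$\eta=te^{\pm i\pi/p}$, the point $x=x_0-t^p$ is real, and
\begin{equation*}
 \re\psi(\eta)=\mp\beta\sin(\pi m/p)\,t^m+o(t^m).
\end{equation*}
This is negative for one choice of sign, which is impossible. So $\psi$ is a
series in $x-x_0$, and $Z$ also contains a left neighborhood of $x_0$.

The accumulation points of $Z$ therefore form an open and closed subset of
$[0,1]$. Since $Z$ is closed and $Z\neq[0,1]$ by (L2), this subset is empty.
\end{proof}

Near each of these points, we can restore ellipticity by rotating the interval
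in the complex plane. This does not change the eigenvalues of $\mcl L(z)$.

\begin{lem}\label{lem:sector}
There are $r_1>r$ and $\theta,R>0$ such that, for $|z|\leq r_1$, every $D(x,z)$
is invertible, and $\lambda-\mcl L(z)$ is bijective whenever $|\lambda|\geq R$
and $|\arg\lambda|\leq\pi/2+\theta$. The same constants work for all nearby
coefficients.
\end{lem}
\begin{proof}
Invertibility of $D$ on $\mcl O$ persists under small changes of $z$ and of the
coefficients. Fix $|z_0|\leq r$ and $|\zeta|=1$ with $\re\zeta\geq0$. By
compactness, it suffices to prove injectivity for nearby coefficients,
$(z,\lambda/|\lambda|)$ near $(z_0,\zeta)$, and $|\lambda|$ large. If $|z_0|<r$ or
$\re\zeta>0$, this follows from Lem.~\ref{lem:elliptic}. By complex conjugation,
we may thus assume that $|z_0|=r$ and $\zeta=i$.

Let $Z=\{x_l\}$ be as in Lem.~\ref{lem:finite}. For a branch $\psi$ of
$D(\xi,z_0)$ with $\xi=x_l+\eta^p$, we have $\psi(0)\neq0$, and so
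\begin{equation*}
 (\xi-x_l)\frac{d\log\psi}{d\xi}=\frac{\eta\psi'(\eta)}{p\,\psi(\eta)}\to0
 \quad\text{as }\xi\to x_l.
\end{equation*}
Choose $\delta>0$ so that this has modulus at most $1$ for
$0<|\xi-x_l|\leq2\delta$, and so that distinct points of $Z\cup\{0,1\}$ are more
than $2\delta$ apart. Take a smooth real $g$ with $g(0)=g(1)=0$ and
$g(x)=x-x_l$ for $|x-x_l|\leq\delta$. For small $\epsilon>0$, define
\begin{equation*}
 \xi(x):=x-i\epsilon g(x),\qquad D_0(x):=\xi'(x)^{-2}D(\xi(x),z_0).
\end{equation*}
We claim that no $iD_0(x)^{-1}$ has an eigenvalue in $(-\infty,0]$.

At distance at least $\delta$ from $Z$, the claim holds for $\epsilon=0$, and
hence for small $\epsilon$. Now let $x=x_l+t\in[0,1]$ with $|t|\leq\delta$. The
segment from $x$ to $\xi(x)$ has length $\epsilon|t|$, and its distance from $x_l$
is $|t|$. Along it, the logarithm of each eigenvalue thus changes by at most
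$\epsilon$. So the eigenvalues of $D(\xi(x),z_0)$ have argument of modulus at
most $\pi/2+\epsilon$. Since $\xi'(x)=1-i\epsilon$, those of $iD_0(x)^{-1}$ have
argument within $\pi/2+\epsilon$ of $\pi/2-2\arctan\epsilon$. For small
$\epsilon$, this range lies in $(-\pi,\pi)$, proving the claim.

Finally, let $w\in X$ satisfy $\mcl L(z)w=\lambda w$. Then $w$ extends
holomorphically to $\mcl O$. The function $w\circ\xi$ satisfies Dirichlet BCs
and a second-order equation with the same $\lambda$, leading coefficient close
to $D_0$, and uniformly bounded lower-order coefficients. By
Lem.~\ref{lem:elliptic}, $w\circ\xi=0$, and hence $w=0$.
\end{proof}

\subsection{Construction of Quasimodes}

Although there are no large roots just to the left of $\re s=\omp$, we now show
that there are very accurate approximate ones.

\begin{lem}\label{lem:quasi}
Numbers arbitrarily close to $\omp$ carry quasimodes.
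\end{lem}
\begin{proof}
Let $z_0$ be non-parabolic with $|z_0|=r$. By (L1), (L2) and
Lem.~\ref{lem:open}, there are $z$ arbitrarily close to $z_0$, and points
$x_1,x_2\in(0,1)$, with three properties: no $D(x,z)$ has an eigenvalue in
$(-\infty,0]$; the spectrum of $D(x_1,z)$ lies in $\C_+$; and $D(x_2,z)$ has an
eigenvalue with negative real part. Reflecting the interval if needed, assume
$x_1<x_2$. We show that $-\tau^{-1}\log|z|$ carries quasimodes.

Let $\Gamma(x)=D(x,z)^{-1/2}$ and $q=s^{1/2}$, where $e^{-s\tau}=z$ and
$\im s\to\pm\infty$. Then $q/|q|\to\zeta:=e^{\pm i\pi/4}$. The spectrum of
$\zeta\Gamma(x_1)$ lies in $\C_+$, and we choose the sign so that
$\zeta\Gamma(x_2)$ has an eigenvalue with negative real part.

Fix $N$, and let $K=q\Gamma+\sum_{k=0}^Nq^{-k}K_k(x)$. If $y'=Ky$, then, as a
differential expression,
\begin{equation*}
 \Delta(s)y=-D\bigl[K'+K^2+D^{-1}EK+D^{-1}F-q^2\Gamma^2\bigr]y.
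\end{equation*}
The coefficient of $q^{1-k}$ in brackets is $\Gamma K_k+K_k\Gamma$ plus terms
that do not involve $K_k,\ldots,K_N$. Since $\Gamma$ has spectrum in $\C_+$, we
can successively choose smooth $K_0,\ldots,K_N$ so that these coefficients
vanish. The bracket is then $O(|q|^{-N})$ in every $C^m$.

Next, we select a solution $y$ that is small at both $x_1$ and $x_2$. Choose
$Q_1\succ0$ with $\re(Q_1\zeta\Gamma(x_1))\succ0$. Choose $\alpha>0$ so that
$M:=\zeta\Gamma(x_2)+\alpha I$ has no imaginary eigenvalue, but has an eigenvalue
with negative real part, with eigenvector $h$. Solving a Lyapunov equation on
the stable and unstable subspaces of $M$ gives a Hermitian $Q_2$ with
$\re(Q_2M)\prec0$. Necessarily, $h^*Q_2h>0$. For small $\delta$ and large $|q|$,
every solution of $y'=Ky$ satisfies
\begin{align*}
 (y^*Q_1y)'&\geq c|q|\,y^*Q_1y&&\text{on }[x_1,x_1+\delta],\\
 (y^*Q_2y)'&\leq-2\alpha|q|\,y^*Q_2y&&\text{on }[x_2-\delta,x_2].
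\end{align*}
Take $y(x_2)$ to be a multiple of $h$, scaled so that $\max_{[x_1,x_2]}|y|=1$.
Integrating the two inequalities gives $|y(x_1)|+|y(x_2)|\leq Ce^{-c|q|}$.

Since $|y^{(k)}|\leq C_k|q|^k|y|$, the function $y$ and its derivatives are
exponentially small within $1/|q|$ of $x_1$ and $x_2$. Cutting $y$ off on these
two intervals, we obtain $w\in C_c^\infty(0,1)$ with
\begin{equation*}
 \|w\|\geq c|q|^{-1/2},\qquad\|\Delta(s)w\|_{C^m}\leq C|q|^{m-N}.
\end{equation*}
As $|s|=|q|^2$, the choice $N=3m+1$ completes the proof.
\end{proof}

Combining these lemmas, we obtain the following result.

\begin{thm}\label{thm:hidden}
Suppose that $z=0$ is parabolic and that the system loses parabolicity locally.
Then there is an $r_1>r$ such that, for every $\tau>0$, only finitely many roots
satisfy $\re s\geq-\tau^{-1}\log r_1$. Unless one of them satisfies
$\re s\geq\omp$, we have $\sigma_0<\omega_0=\omp$, and $\omega_0$ is attained
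smoothly.
\end{thm}
\begin{proof}
By Lem.~\ref{lem:sector}, the roots in this closed half-plane form a bounded
set. They are the zeros of a determinant that is holomorphic in a neighborhood
of the half-plane, so they are finite in number. If none satisfies
$\re s\geq\omp$, then $\sigma_0<\omp$. The remaining claims follow from
Thm.~\ref{thm:growth}, Lem.~\ref{lem:quasi} and Lem.~\ref{lem:smooth}.
\end{proof}

\section{Examples}\label{sec:examples}

We now complete the proof of Thm.~\ref{thm:main} using two beam equations. In
both, the leading coefficient has the form
\begin{equation*}
 D=\begin{bmatrix}0&1\\-1&\gamma\end{bmatrix},\qquad\det D=1.
\end{equation*}
An eigenvalue $\lambda$ satisfies $\gamma=\lambda+1/\lambda$, so
$\re\gamma=(1+|\lambda|^{-2})\re\lambda$. The real parts of both eigenvalues
therefore have the sign of $\re\gamma$.

\subsection{Beam with Constant Coefficients}

For System~\eqref{eq:beam}, the characteristic equation can be found
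explicitly.

\begin{prop}\label{prop:constant}
Let $a>0$, $b\neq0$ and $\tau>0$. Then System~\eqref{eq:beam} has $r=a/|b|$, and
its roots are exactly the solutions of
\begin{equation}\label{eq:roots}
 s\,(a+2+be^{-s\tau})+\pi^2k^2=0,\qquad k=1,2,\ldots
\end{equation}
If $a<|b|<a+2$, then
\begin{equation*}
 \sigma_0\leq\max\Bigl\{-\frac{\pi^2}{2a+4},\
 \frac1\tau\log\frac{|b|}{a+2}\Bigr\}<0,
\end{equation*}
whereas $\omega_0=\tau^{-1}\log(|b|/a)>0$, and $\omega_0$ is attained smoothly.
\end{prop}
\begin{proof}
Here $\gamma=a+bz$, the BCs at $x=1$ are Dirichlet, and $V_0$ and $W_0$ are
spanned by $(0,1)$ and $(1,1)$. Let $\re\gamma>0$. Since $\det D^{1/2}=1$, the
Cayley--Hamilton theorem gives $I+D=(\tr D^{1/2})D^{1/2}$. This matrix maps
$(1,1)$ to $(2,\gamma)\notin V_0$, so (P2) holds. Thus $z$ is parabolic if and
only if $\re\gamma>0$, and $r=a/|b|$.

As $D$ is always invertible, $s$ is a root if and only if
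\begin{equation*}
 u''=s(\gamma u-v),\qquad v''=su,\qquad\gamma=a+be^{-s\tau},
\end{equation*}
has a nonzero solution in $X$. The solutions satisfying the BCs at $0$ are
spanned by $(u_1,v_1)$ and $(u_2,v_2)$, for which $(u,v,u',v')(0)$ equals
$(0,1,0,0)$ and $(0,0,1,1)$. Let $P=u_1v_2-u_2v_1$ and $Q=u_1'v_2'-u_2'v_1'$, so
that $s$ is a root if and only if $P(1)=0$. Differentiating,
\begin{align*}
 P''&=s\gamma P+2Q,&P(0)&=0,&P'(0)&=-1,\\
 Q''&=s\gamma Q+2s^2P,&Q(0)&=0,&Q'(0)&=-s.
\end{align*}
Hence $(Q-sP)''=s(\gamma-2)(Q-sP)$ with zero initial data. It follows that
$Q=sP$ and $P''=s(\gamma+2)P$. So $P(1)=0$ exactly when $s(\gamma+2)=-\pi^2k^2$
for an integer $k\geq1$, which is~\eqref{eq:roots}.

If a root has $|be^{-s\tau}|<a+2$, then $\re(a+2+be^{-s\tau})^{-1}>1/(2a+4)$, and
so $\re s<-\pi^2/(2a+4)$. This gives the bound on $\sigma_0$, and the value of
$\omega_0$ follows from Thm.~\ref{thm:growth}.

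Finally, fix a real $z$ with $\gamma=a+bz<0$, noting that $|z|$ may be taken
arbitrarily close to $r$. Then $-D$ has spectrum in $\C_+$, and as above,
$(-D)^{1/2}$ is a nonzero multiple of $I-D$. This matrix maps $(1,1)$ to
$(0,2-\gamma)$. Hence $\Gamma:=(-D)^{-1/2}$ maps $V_0$ into $W_0$. For
$e^{-s\tau}=z$ and $\im s\to\infty$, the function
\begin{equation*}
 y(x)=\exp\bigl(-(-s)^{1/2}\Gamma x\bigr)\begin{bmatrix}0\\1\end{bmatrix}
\end{equation*}
therefore solves $sy=Dy''$, satisfies the BCs at $0$, and is bounded by
$Ce^{-c|s|^{1/2}x}$. Cutting it off near $x=1$ gives $w\in X\cap C^\infty$ with
$\|w\|\geq c|s|^{-1/4}$ and $\|\Delta(s)w\|_{C^m}\leq C_me^{-c|s|^{1/2}}$. Thus
$-\tau^{-1}\log|z|$ carries quasimodes, and Lem.~\ref{lem:smooth} applies.
\end{proof}

The gap between $\sigma_0$ and $\omega_0$ can be prescribed. Given $\tau>0$ and
real $\sigma<\omega$, let $a=2/(e^{(\omega-\sigma)\tau}-1)$ and
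$b=ae^{\omega\tau}$, and add $\sigma u$ and $\sigma v$ to the right-hand sides
in~\eqref{eq:beam}. The roots now solve
$(s-\sigma)(a+2+be^{-s\tau})=-\pi^2k^2$. For $\re s>\sigma$, both factors lie in
$\C_+$, so there is no root. By Hurwitz's theorem, roots with $k=1$ approach the
zeros of the second factor, which lie on $\re s=\sigma$. Hence
$\sigma_0=\sigma$, and $\omega_0=\omega$ by Thm.~\ref{thm:growth}.

\subsection{Hinged Beam with Nonuniform Damping}

The identity $Q=sP$ in the previous example depends on the exact value of the
boundary gain. For an example that needs no such tuning, consider
\begin{align}\label{eq:hinged}
 u_t(t)&=v_{xx}(t),\\
 v_t(t)&=-u_{xx}(t)+\bigl(a(x)v_x(t)+\kappa\,b(x)v_x(t-\tau)\bigr)_x,\notag
\end{align}
with $u=v=0$ at both ends.

\begin{prop}\label{prop:hinged}
Let $a>0$ and $b$ be real-analytic on $[0,1]$, with $\max|b|/a=1$ and $|b|/a$ not
constant. Then there is a $\kappa_1>1$ such that, for all $\kappa\in(1,\kappa_1)$
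and all $\tau>0$, System~\eqref{eq:hinged} has
\begin{equation*}
 \sigma_0<0<\omega_0=\tau^{-1}\log\kappa,
\end{equation*}
and $\omega_0$ is attained smoothly. For each such $\kappa$, every Dirichlet
problem with real nearby coefficients also has $\sigma_0<0<\omega_0$, with
$\omega_0$ attained smoothly, for all $\tau>0$.
\end{prop}
\begin{proof}
First let $\kappa=1$, so that $\gamma=a+bz$ and $r=1$. Fix $x_1$ with
$|b(x_1)|<a(x_1)$. Then (L1) holds because $\det D=1$, and (L2) holds at $x_1$.
Suppose that $(u,v)\in X$ lies in the kernel of $\lambda-\mcl L(z)$, where
$|z|\leq1$ and $\re\lambda\geq0$. Integrating by parts,
\begin{equation*}
 0\leq(\re\lambda)\bigl(\|u\|^2+\|v\|^2\bigr)=-\int_0^1(\re\gamma)|v'|^2\,dx.
\end{equation*}
Since $\re\gamma\geq0$, with strict inequality at $x_1$, the function $v'$
vanishes near $x_1$. By analyticity and the BCs, $v=0$. Then $u''=0$, and so
$u=0$.

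Bijectivity is an open condition, and Lem.~\ref{lem:sector} covers large
$|\lambda|$. By compactness, there are thus $\alpha>0$ and $\kappa_1>1$ such that
$\lambda-\mcl L(z)$ is bijective for $\re\lambda\geq-\alpha$ and
$|z|\leq\kappa_1$, also for nearby coefficients. We decrease $\kappa_1$ so that
$\kappa_1|b(x_1)|<a(x_1)$.

Now let $\kappa\in(1,\kappa_1)$, which amounts to replacing $z$ by $\kappa z$. For
System~\eqref{eq:hinged}, and for nearby coefficients, we obtain
\begin{equation*}
 \sigma_0\leq\max\{-\alpha,\ \tau^{-1}\log(\kappa/\kappa_1)\}<0.
\end{equation*}
System~\eqref{eq:hinged} has $r=1/\kappa$. It also has the following properties,
each of which persists for nearby coefficients. The point $z=0$ is parabolic.
For some $x$ and some $|z|<1$, $D(x,z)$ has an eigenvalue with negative real
part. For all $|z|\leq1$, every $D(x,z)$ is invertible, and $D(x_1,z)$ has
spectrum in $\C_+$. These properties imply that $r<1$ and that (L1) and (L2)
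hold. The result now follows from Thm.~\ref{thm:hidden}.
\end{proof}

Taking $a(x)=1$ and $b(x)=x$ proves Thm.~\ref{thm:main}(c), since polynomials of
bounded degree with small coefficients are uniformly small on $\mcl O$.

In both examples, no nonzero affine function satisfies the BCs, so both have a
PIE representation in the sense of~\cite{jagt}. Feasibility of the operator
inequality in~\cite[Prop.~1]{jagt} would force every smooth solution to decay in
$L_2$. For the parameter ranges above, that inequality is therefore infeasible.
A comparison with the roots would attribute this to conservatism of the convex
test, when in fact the systems are unstable.

\section{Conclusion}

In this paper, the growth bound was determined for 1D, second-order PDEs with
one constant delay, continuous leading coefficients, separated BCs, and a
parabolic undelayed part. It is the larger of the root abscissa and
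$-\tau^{-1}\log r$, where $r$ is the parabolic radius. The second term was shown
to be necessary, both for a constant-coefficient beam and on an open set of
Dirichlet problems with polynomial coefficients. In these systems, the roots
are stable for every delay, while smooth solutions grow. Two equations are the
fewest for which this can happen. We have not classified all systems with
$\sigma_0=\omega_0$. In particular, for Dirichlet problems with variable analytic
coefficients, the case in which (L1) holds and (L2) fails remains open.

\end{document}
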